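# Streaming Kernel PCA Without a Spectral Gap in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Principal Component Analysis (PCA) looks for the leading directions of data mapped into a feature space $\mathbb R^m$. On worst-case data, the known one-pass algorithms with nearly linear space and a spectral guarantee find a single direction, and they need a large ratio $\lambda_1/\lambda_2$.

We remove both restrictions for arbitrary data arriving in random order. In $\widetilde O(mk)$ bits we compute a rank-$k$ projection whose squared spectral error is at most $\alpha$ times the optimum, up to a negligible additive term. Here $\alpha=O(\log m)$ for every $k$, and $\alpha=O(\sqrt{\log m})$ for $k\le\exp((\log m)^{1/8})$. In $\widetilde O(m)$ bits we also find a direction of variance $\Omega(\lambda_1/\sqrt{\log m})$, whatever the spectrum. For both tasks, the factor $\sqrt{\log m}$ is optimal even with $m^{1.99}$ bits.

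The algorithms treat Oja's iterate as a polynomial in the step size and keep its coefficients. The analysis evaluates this polynomial at complex step sizes.

## 1 Introduction

PCA summarizes a data set by the few directions along which it varies most. Kernel PCA [SSM97] first sends every point through a feature map $\phi:\mathbb R^d\to\mathbb R^m$, so that these directions can describe nonlinear structure. Let $x_1,\dots,x_n\in\mathbb R^m$ be the feature vectors and let $X$ be the matrix with these rows. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $X^\top X$. The best rank-$k$ orthogonal projection $\Pi$ has error $\|X(I-\Pi)\|^2=\lambda_{k+1}$.

When the points arrive in a stream, storing $X^\top X$ takes $m^2$ numbers, although the answer has only $mk$. Deng, Song, Wang and Zhang [DSWZ23], following the analysis of Price and Xun [PX24], studied Oja's rule [Oja82], which keeps one vector in feature space. It finds the top eigenvector once $\lambda_1/\lambda_2$ exceeds a product of two logarithms. Applications usually need several components and come with no such promise. This leads to the question

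> *How close to exact kernel PCA can one pass come on arbitrary data, using little more space than the answer itself?*

We study this question when the data are arbitrary and their order is uniformly random. We answer it up to a constant factor for all $k\le\exp((\log m)^{1/8})$.

### 1.1 Related Work

**Streaming Algorithms.** Frequent Directions [GLPW16] stores $\ell$ vectors and has additive error of order $\sum_{j>k}\lambda_j/\ell$. This can be of order $(m/\ell)\lambda_{k+1}$. Mergeable summaries, including linear sketches, need $\lambda_1/\lambda_2=\widetilde\Omega(\sqrt m)$ to find the top eigenvector in nearly linear space [PX24]. Streaming kernel PCA through random features is studied in [GPP16, UMMA18]. Memory lower bounds for related planted problems appear in [DH24, GHPS26].

**Principal Component Analysis.** Price and Xun [PX24] handle $k=1$ in arbitrary order when $\lambda_1/\lambda_2\gtrsim\log n\log m$, and they leave general $k$ open.

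The closest work is that of Kacham and Woodruff [KW24], who study $k=1$ in random order. They show that a ratio of order $\log m$ suffices. A constant ratio suffices if all rows of large norm are stored, which can take quadratic space. They also give a random-order instance of ratio $\Theta(\log m/\log\log m)$ on which the algorithm of [PX24] fails for every fixed step size.

For independent samples, Oja's rule is analyzed in [AL17, HNW21], and its threshold in the spiked model is found in [Dey26]. Buzaglo, Garber, Hazan and Shamir [BGHS26] prove additive regret bounds for online $k$-PCA in linear memory. Their analysis also extends Oja's product to complex step sizes.

### 1.2 Our Results

In these informal statements, $n$ and the entries of $X$ are polynomially bounded in $m$.

**Theorem 1.1** (Informal version of Theorem 5.2). *One pass over a randomly ordered stream, with $\widetilde O(mk)$ bits, gives a rank-$k$ projection $\Pi$ such that, with probability $0.9$,*
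$$\|X(I-\Pi)\|^2\le O\big(\min\{\log m,\ \sqrt{\log m}+\log^4k\}\big)\cdot\lambda_{k+1}+1/\mathrm{poly}(m).$$

If $V$ holds the top $k$ eigenvectors, then $\|(I-\Pi)V\|^2\le\|X(I-\Pi)\|^2/\lambda_k$. So for polylogarithmic $k$, the top eigenspace is recovered as soon as $\lambda_k/\lambda_{k+1}\gg\sqrt{\log m}$. The next theorem is meaningful even when the spectrum is flat.

**Theorem 1.2** (Informal version of Theorem 5.3). *One pass over a randomly ordered stream, with $\widetilde O(m)$ bits, gives a unit vector $u$ with $\|Xu\|^2=\Omega(\lambda_1/\sqrt{\log m})$, with probability $0.9$.*

**Theorem 1.3** (Informal version of Theorem 5.4). *For either task, with $k\le m/100$, every one-pass algorithm with $s$ bits loses a factor $\Omega(\sqrt{\log(m^2/s)})$.*

**Roadmap.** Section 2 explains the ideas. Section 3 fixes the model and the tools. Section 4 defines the update rule and proves its two basic properties. Section 5 gives the algorithm and the formal results, and Section 6 concludes. The remaining proofs are in the appendix.

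## 2 Technique Overview

### 2.1 From Oja's Rule to a Krylov Subspace

Oja's rule with step size $z$ applies the matrix
$$(I+zx_nx_n^\top)\cdots(I+zx_1x_1^\top)=I+z\sum_{t\ge0}z^tK_t .$$
Here $K_t=X^\top L^tX$, where $L$ is the strictly lower triangular part of the kernel matrix $XX^\top$. Kong and Valiant [KV17] used such triangular powers to estimate spectral moments.

For a thin random matrix $S$, one pass computes $K_0S,K_1S,\dots$. We output their span, as in a block Krylov method [MM15]. It then suffices to find a combination $F$ of the $K_t$ that is close to $X^\top X$ and nearly of low rank.

### 2.2 Complex Step Sizes

Suppose that the row norms and $\lambda_{k+1}$ are at most $1$. In any order, Oja's product is a contraction on a disk that touches the origin from the left. We interpolate $K_0=X^\top X$ from $T$ points of this disk, as in Riesz's proof of Bernstein's inequality.

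The interpolant has norm $O(T)$, and the remainder $F$ contains only terms with $t\ge T$. In random order, the small eigenvalues contribute about $\sqrt m\,2^{-T}$ to those terms. This gives the factor $\log m$.

### 2.3 From $\log m$ to $\sqrt{\log m}$

Suppose now that every row of the kernel matrix has bounded norm. Then the product grows only like $e^{O(|z|^2)}$ along the imaginary axis, in mean square. We can therefore use a filter with a Gaussian factor. At the price of error $\rho$, it damps the small eigenvalues by $e^{-\Omega(\rho^2)}$.

To bound the rows of the kernel matrix, we store the few points that correlate strongly with an earlier sample. We also subtract the remaining large entries, which short sketches reveal.

### 2.4 Overview of the Remaining Analysis

**Deflation.** The arguments above need $\lambda_1$ to be polylogarithmic. We arrange this with time windows of doubling length. Each window is projected away from everything found before it.

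**Lower Bound.** We cut $m$ samples with a spike of strength $\theta$ into $O(\theta^2)$ blocks. Each block multiplies the information about the spike by at most $3$, up to a small additive term. For matrix-vector queries, geometric growth of information was used in [SER18].

## 3 Preliminary

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $Y_Q$ consists of the rows of $Y$ indexed by $Q$. The matrix $M^\circ$ is $M$ with its diagonal set to zero. Logarithms are natural. The letters $C,c$ and the symbol $\lesssim$ refer to absolute constants.

**Definition 3.1** (Model). The matrix $X$ is an arbitrary integer matrix with $n,m,\|X\|_F^2\le2^w$, where $n,m,w$ are known. Its rows arrive in uniformly random order. Space is the number of bits kept between arrivals.

Our algorithms give the arriving rows time stamps distributed as $n$ sorted uniform points of $[0,1]$. The rows of $X$ then have independent uniform times. Only the numbers of rows in $w^{O(1)}$ fixed intervals matter, and these are drawn at the start.

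If $m$ is bounded or $w>m$, we can afford to store $X^\top X$. So we assume that $m$ is large and $w\le m$.

### 3.1 Basic Probability Tools

**Lemma 3.2** ([LMPV17]). *Let $A$ be fixed, and let $S$ have $\ell$ columns of independent signs. With probability at least $1-2e^{-t^2}$, every unit $u$ satisfies*
$$\big|\|S^\top Au\|-\sqrt\ell\|Au\|\big|\le C(\|A\|_F+t\|A\|).$$

In particular, sign sketches preserve the norms and inner products of fixed vectors, and all norms on a fixed subspace of dimension $c\ell$. The next three statements are standard and are proved in Appendix A.

**Lemma 3.3** (Matrix Chernoff). *Let $0\preceq A_i\preceq I$ be a finite adapted sequence with conditional means $\bar A_i$. Suppose that the ranges of all $A_i,\bar A_i$ always lie in a common, possibly random, subspace of dimension at most $D$. Each of the following holds with probability at least $1-\nu$:*
$$\textstyle\sum A_i\preceq2\sum\bar A_i+\log(D/\nu)I,\qquad \sum\bar A_i\preceq2\sum A_i+2\log(D/\nu)I .$$

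**Corollary 3.4** (Sampling). *Let $Y$ have row norms at most $1$ and $\sigma_{k+1}(Y)\le1$. Let $Q$ contain each row independently with probability $p$. With probability at least $1-2\nu$, every unit $u$ satisfies*
$$\|Y_Qu\|^2\lesssim p\|Yu\|^2+\log(2k/\nu),\qquad p\|Yu\|^2\lesssim\|Y_Qu\|^2+\log(2k/\nu).$$

### 3.2 Basic Algebra Tools

**Lemma 3.5** (Range finder, cf. [HMT11]). *Let $F$ be the sum of a matrix of rank at most $r$ and a matrix of Frobenius norm at most $\sqrt r$. Let $S$ have $\ell\ge Cr$ columns of independent signs. With probability at least $1-4e^{-c\ell}$, every unit $u$ with $u^\top FS=0$ has $\|u^\top F\|\lesssim1$.*

## 4 Basic Definitions and Properties of the Update Rule

### 4.1 Definitions of Matrices

**Definition 4.1** (Pool). A *$\Lambda$-pool* is a matrix $Y$ with rows $y_i\in\mathbb R^m$ such that $\|y_i\|\le1$, $\|Y\|^2\le\Lambda$ and $\sigma_{k+1}(Y)^2\le1/2$. Its kernel matrix is $G=YY^\top$.

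**Definition 4.2** (Ordered powers). Give each row of $Y$ an independent uniform label in $\{1,\dots,2b\}$. Rows with the same label form a *block*. Let $Q$ be the set of rows with label at most $b$. For $b=\infty$, the labels are uniform in $[0,2]$, and $Q$ consists of the rows with label at most $1$.

For a symmetric matrix $M$ indexed by the rows, let $L_M$ be the $Q\times Q$ matrix with entry $M_{ij}$ if $j$ has a smaller label than $i$, and entry $0$ otherwise. Define
$$R_M(z)=(I-zL_M)^{-1},\qquad W_M(z)=Y_Q^\top R_M(z)Y_Q=\sum_{t\ge0}z^tK^M_t .$$

Since $L_M$ is nilpotent, these are polynomials in $z$. We have $K_t^M=Y_Q^\top L_M^tY_Q$ and $W_M(0)=Y_Q^\top Y_Q$.

### 4.2 Update Rule

**Definition 4.3** (Update rule). Let $M$ agree with $G-E$ off the diagonal, and let $S$ be a random $m\times\ell$ sign matrix. Start with $U_t=0$ for every $t$. For each row $i\in Q$, in the order of the labels, compute
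$$c_i^{(0)}=y_i^\top S,\qquad c_i^{(t)}=y_i^\top U_{t-1}-\sum_{j\text{ in earlier blocks}}E_{ij}c_j^{(t-1)} .$$
When a block ends, add its accumulated sum $\sum_iy_ic_i^{(t)}$ to $U_t$.

By induction, $c^{(t)}=L_M^tY_QS$. Hence $U_t=K_t^MS$ at the end. If $E=0$, nothing has to be remembered about individual rows.

### 4.3 Properties of the Update Rule

The first property holds in every order.

**Lemma 4.4** (Contraction). *Suppose that $L_M+L_M^\top\succeq HH^\top-\kappa I$, where $H$ is real and $\kappa\ge1$. If $\mathrm{Re}(1/z)\le-\kappa$, then $\|zR_M(z)\|\le2$ and $\|zH^\top R_M(z)H\|\le2$.*

*Proof.* Let $N=L_M-z^{-1}I=-(zR_M(z))^{-1}$. Every complex vector $h$ satisfies
$$\mathrm{Re}(h^*Nh)\ge\tfrac12\|H^\top h\|^2+\tfrac\kappa2\|h\|^2 .$$
Thus $\|Nh\|\ge\|h\|/2$, which is the first claim. Taking $h=N^{-1}Hu$ gives $\|H^\top h\|\|u\|\ge\frac12\|H^\top h\|^2$, which is the second. ∎

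The second property uses the random labels.

**Lemma 4.5** (Growth). *Suppose that the rows of $M$ have norm at most $\delta$, and that $b\ge\|M\|^2/\delta^2$. Let $\gamma(z)=\lambda_{\max}(\mathrm{Re}(z)M^\circ)$, so that $0\le\gamma(z)\le2|\mathrm{Re}\,z|\|M\|$. For every fixed matrix $V$,*
$$\mathbb E\|W_M(z)V\|_F\le\|Y\|\,\|YV\|_F\,e^{\gamma(z)+\delta^2|z|^2}.$$

*Proof.* Let $b$ be finite and fix a vector $h$. We compute $R_M(z)h_Q$ by forward substitution, keeping a vector $h$ on the rows not yet seen. When a block $B$ arrives, its coordinates $h_B$ become final, and $zMh_B$ is added on the remaining rows.

Let $\Phi$ be the squared norm of the final and the remaining coordinates together. Each unseen row joins $B$ independently with the same probability $p\le1/b$. Conditioned on the past,
$$\begin{aligned}\mathbb E[\Phi_{\rm new}]-\Phi&\le2p(1-p)\,\mathrm{Re}(z)\,h^*M^\circ h+|z|^2\,\mathbb E\|Mh_B\|^2\\&\le\big(2p\gamma(z)+|z|^2(p^2\|M\|^2+p\delta^2)\big)\|h\|^2\\&\le\tfrac2b\big(\gamma(z)+\delta^2|z|^2\big)\Phi,\end{aligned}$$
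where the first step expands the square and uses that $h^*M^\circ h$ is real, the second splits $Mh_B$ into its mean and its fluctuation, and the third uses the bound on $b$.

After $b$ steps, $\mathbb E\Phi$ has grown by a factor of at most $e^{2\gamma(z)+2\delta^2|z|^2}$. Apply this to the columns of $YV$ and use Jensen's inequality. The case $b=\infty$ follows by discretizing the labels and applying Fatou's lemma. ∎

## 5 Our Kernel PCA Results

### 5.1 The Algorithm

We use the following parameters. Each constant is large in terms of the earlier ones.
$$\Lambda=C_1\log m,\quad q=\lceil C_2\log(kw)\rceil,\quad\epsilon=q^{-1/2},\quad\kappa=C_3q^{3/2},\quad\rho=C_4(\sqrt{\log m}+q^4).$$
Let $t_0=0$, let $t_r=2^{r-w-6}$ for $1\le r\le w$, and let $t_{w+1}=1$. The *windows* are $I_r=[t_r,t_{r+1})$, so that $I_w=[1/64,1)$. The algorithm builds subspaces $Z_0\subseteq Z_1\subseteq\cdots$, and $P_r$ denotes the projection onto $Z_r^\perp$.

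**Algorithm 1.**

1. Let $Z_0=\{0\}$. Store the rows of $I_0$, and let $Z_1$ be their span.
2. For $r=1,\dots,w$:
   - Store each row $x$ of $I_r$ with $\mathrm{dist}(x,Z_{r-1})>1$.
   - For every other row of $I_r$, feed $P_rx$ to COARSE if $r<w$, and to FINE if $r=w$.
   - Let $Z_{r+1}$ be spanned by $Z_r$, the stored rows and the output of the subroutine.
3. Return $Z_{w+1}$.

**COARSE.** Let $T=\lceil10\log m\rceil$. Run the update rule with $b=\infty$, $E=0$ and $\ell=\lceil CkT^2\Lambda^4\rceil$. Output the columns of $U_t$ for $t\le T+12\Lambda$.

**FINE.**

1. Let $\mathcal C$ be the rows fed in the first third of $I_w$. Keep only a sign sketch of $Y_{\mathcal C}$ with $O(w)$ rows.
2. *Flag* a later row $y$ if the sketch's estimate of $\|Y_{\mathcal C}y\|^2$ exceeds $2$.
3. Let $b=\lceil(\Lambda+\kappa)^2\rceil$. Label the later unflagged rows by cutting the last two thirds of $I_w$ into $2b$ equal intervals.
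4. Estimate the inner products $G_{ij}$ by $\widehat G_{ij}$, using a sign sketch of dimension $O(\Lambda qw)$. Set $E_{ij}=\widehat G_{ij}$ if $i\ne j$, $\|y_i\|,\|y_j\|\ge\epsilon$ and $|\widehat G_{ij}|\ge2\epsilon$. Set $E_{ij}=0$ otherwise.
5. Run the update rule with this $E$ and $\ell=Ckb^2$. Keep the sketch of $y_j$ and the vectors $c_j^{(t)}$ only if $\|y_j\|\ge\epsilon$.
6. Output the flagged rows and the columns of $U_t$ for $t<b$.

### 5.2 The Guarantee of the Final Subspace

**Theorem 5.1.** *Suppose that $\lambda_{k+1}\le1/4$ and $\lambda_1\le4^w$. With probability at least $0.93$, Algorithm 1 stores $mk\,w^{O(1)}$ numbers, $\dim Z_{w+1}\le k\,w^{O(1)}$, and every unit $u\perp Z_{w+1}$ has $\|Xu\|^2\lesssim\min\{\Lambda,\rho\}$.*

*Proof.* Lemmas B.2–B.6 each fail with probability at most $0.01$. The bounds on space and dimension follow from Lemmas B.2 and B.4.

Let $Y$ consist of all rows fed to FINE. By Lemma B.5 it is a $\Lambda$-pool, so $\|Yu\|^2\le\Lambda$. Each row of $Y$ in the middle third of $I_w$ is either flagged, and so orthogonal to $u$, or lies in the set $Q$ of Lemma B.3. Corollary 3.4 with $p=1/3$ therefore gives, with probability $0.99$,
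$$\|Yu\|^2\lesssim\|Y_Qu\|^2+\log(2k)\lesssim\rho .$$
Stored rows are orthogonal to $u$, and Lemma B.6 bounds the rows fed before $I_w$. Hence
$$\|Xu\|^2\le\tfrac12\|Xu\|^2+O(\log(kw))+\|Yu\|^2 .$$
Rearranging proves the theorem. ∎

### 5.3 Main Results

**Theorem 5.2** (Formal version of Theorem 1.1). *In the model of Definition 3.1, for every $1\le k<m$, a one-pass algorithm with $mk\,w^{O(1)}$ bits outputs a rank-$k$ orthogonal projection $\Pi$ such that, with probability at least $0.9$,*
$$\|X(I-\Pi)\|^2\lesssim\min\{\log m,\ \sqrt{\log m}+\log^4(kw)\}\cdot(\lambda_{k+1}+2^{-w}).$$

*Proof.* **Scale.** For every power of four $\lambda\in[2^{-w},2^{w+5}]$, run Algorithm 1 on $X/\sqrt\lambda$. Abandon a run if it exceeds the space or dimension bound of Theorem 5.1. One value of $\lambda$ lies between $4$ and $16$ times $\lambda_{k+1}+2^{-w}$, and Theorem 5.1 applies to its run.

Let $Z$ be the sum of the returned subspaces, padded to dimension at least $k$. Let $P_Z$ project onto $Z$. Then $\|X(I-P_Z)\|^2$ obeys the claimed bound.

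**Rank.** In parallel, keep an independent normalized sign sketch $S'X$ with $k\,w^{O(1)}$ rows. With probability $0.99$, it preserves $\|Xu\|$ within a factor $1\pm\frac12$ on $Z$. Let $\Pi$ project onto the top $k$ right singular vectors of $S'X$ restricted to $Z$. Then
$$\|X(P_Z-\Pi)\|\le2\|S'X(P_Z-\Pi)\|=2\sigma_{k+1}(S'XP_Z)\le3\sqrt{\lambda_{k+1}} .$$
The triangle inequality gives the bound for $\Pi$.

**Bits.** Keep each $Z_r$ as a list of spanning vectors. Before feeding $P_rx$, truncate its entries toward zero to multiples of $2^{-3w}$. Given $Z_r$, this is a fixed function of the row. It increases no row norm and moves each pool by at most $2^{-2w}$ in operator norm.

Lemmas B.1–B.3 apply to the truncated pools, which is why Definition 4.1 allows $1/2$ in place of $1/4$. Their conclusions pass to the exact rows up to constants. The update rule has degree $w^{O(1)}$, so it runs exactly on numbers of $w^{O(1)}$ bits. ∎

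**Theorem 5.3** (Formal version of Theorem 1.2). *In the same model, a one-pass algorithm with $m\,w^{O(1)}$ bits outputs a unit vector $u$ such that $\|Xu\|^2\ge c\lambda_1/\sqrt{\log m}$ with probability at least $0.9$.*

**Theorem 5.4** (Formal version of Theorem 1.3). *Let $s\ge1$, and suppose that $L=\log(m^2/s)$ exceeds a large constant. Consider a randomized one-pass algorithm with $s$ bits that outputs an orthogonal projection $\Pi$ of rank at most $m/100$. There is an input with $n\le m$ and $w=O(\log m)$ on which, with probability at least $1/2$ over the order and the coins,*
$$\|X(I-\Pi)\|^2\ge c\sqrt L\,(\lambda_2+1).$$
*If the output always has the form $uu^\top$, then on the same event $\|Xu\|^2\le\lambda_1/(c\sqrt L)$.*

Theorems 5.3 and 5.4 are proved in Appendices C and D. The lower bound already holds for the linear kernel.

## 6 Conclusion

In random order, nearly linear space suffices for kernel PCA with any number of components and no spectral assumption. For polynomially bounded inputs and $k\le\exp((\log m)^{1/8})$, the best possible factor is $\Theta(\sqrt{\log m})$. For larger $k$, our bounds leave a gap between $\sqrt{\log m}$ and $\log m$. The algorithms need an explicit finite-dimensional feature map, and we make no claim about them in adversarial order.

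## Appendix

**Roadmap.** Appendix A proves the tools of Section 3 and constructs a filter. Appendix B analyzes Algorithm 1. Appendix C treats the top direction, and Appendix D proves the lower bound.

## A More Tools

*Proof of Lemma 3.3.* Convexity gives $e^{A_i}\preceq I+2A_i$ and $e^{-A_i}\preceq I-A_i/2$. So, conditioned on the past, $\log\mathbb Ee^{A_i}\preceq2\bar A_i$ and $\log\mathbb Ee^{-A_i}\preceq-\bar A_i/2$.

Lieb's theorem gives $\mathbb E\,\m{t}e^{A}\le m$, where $\m{t}$ stands for the trace, for both $A=\sum(A_i-2\bar A_i)$ and $A=\sum(\bar A_i/2-A_i)$. This is the trace supermartingale of [Tro11], and $m$ is the ambient dimension. We may assume $D\le m$, and then $A$ has at least $m-D$ zero eigenvalues. So $\mathrm{tr}\,e^A-(m-D)$ is nonnegative, has mean at most $D$, and is at least $e^{\lambda_{\max}(A)}$ when $\lambda_{\max}(A)>0$. Apply Markov's inequality. ∎

*Proof of Corollary 3.4.* Project the rows onto the top $k$ right singular vectors. This changes $\|Yu\|$ and $\|Y_Qu\|$ by at most $1$. Now apply Lemma 3.3 with $D=k$. ∎

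*Proof of Lemma 3.5.* Split the singular value decomposition as $F=F'+F''$, where $F'$ has the singular values above $1$. By the Eckart–Young theorem, $\mathrm{rank}\,F'\le2r$ and $\|F''\|_F^2\le2r$. Lemma 3.2 gives $\|F''S\|\lesssim\sqrt\ell$, and $\|h^\top S\|\ge\frac12\sqrt\ell\|h\|$ on the row space of $F'$. If $u^\top FS=0$, then
$$\tfrac12\sqrt\ell\,\|u^\top F'\|\le\|u^\top F''S\|\lesssim\sqrt\ell .$$
Finally, $\|u^\top F''\|\le1$. ∎

For the next lemma, $\delta\ge1$ is a constant, and $\kappa,q\ge1$ and $\rho$ are any numbers with $q$ an integer and $\rho\ge\max\{8\kappa q^2,6\delta^2\}$. For a matrix polynomial $W$, define
$$\beta(z)=\Big(\frac{\sinh(\rho z/q)}{\rho z/q}\Big)^qe^{2\delta^2z^2},\qquad\mathcal J[W]=\frac1{2\pi i}\int_{\mathrm{Re}\,z=-1/\rho}W(z)\,\frac{e^{2\rho z}-e^{-2\rho z}}z\,\beta(z)\,dz,$$
and $\mathcal F[W]=W(0)-\mathcal J[W]$. By conjugate symmetry, $\mathcal F[W]$ is a fixed real linear combination of the coefficients of $W$.

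**Lemma A.1** (Filter). *Let $W$ be a random matrix polynomial.*

*(a) Suppose that $\mathbb E\|W(z)\|\le2/|z|$ when $\mathrm{Re}(1/z)\le-\kappa$, and that $\mathbb E\|W(z)\|\le e^{q+\delta^2|z|^2}$ when $\mathrm{Re}\,z=-1/\rho$. Then $\mathbb E\|\mathcal J[W]\|\lesssim\rho$.*

*(b) Suppose that $\mathbb E\|W(z)\|_F\le Ae^{2\kappa|\mathrm{Re}\,z|+\delta^2|z|^2}$ when $|z|\ge1$. Then $\mathbb E\|\mathcal F[W]\|_F\lesssim Ae^{-\rho^2/(24\delta^2)}$.*

*Proof.* Write $z=a+i\omega$. Since $|\sinh\zeta/\zeta|\le e^{|\mathrm{Re}\,\zeta|}\min\{1,1/|\zeta|\}$, we have
$$|\beta(z)|\le e^{\rho|a|+2\delta^2(a^2-\omega^2)}\min\{1,q/(\rho|z|)\}^q.\tag{1}$$

(a) On the part of the line where $|z|^2\le1/(\rho\kappa)$, we have $\mathrm{Re}(1/z)\le-\kappa$. This part contributes at most $C\int d\omega/(\rho^{-2}+\omega^2)=C\pi\rho$.

On the rest of the line, $\rho|z|\ge\sqrt{\rho/\kappa}\ge eq$. By (1), the contribution is at most $C\rho e^{-q}\int e^{q-\delta^2\omega^2}d\omega\lesssim\rho$.

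(b) Let $\eta=\rho/(6\delta^2)\ge1$. Move the term with $e^{2\rho z}$ to the line $a=-\eta$, and the term with $e^{-2\rho z}$ to the line $a=\eta$. The Gaussian decay in (1) permits both moves. The second one crosses the pole at $0$, whose residue cancels $W(0)$. Thus
$$2\pi i\,\mathcal F[W]=\int_{a=\eta}W(z)e^{-2\rho z}\beta(z)\frac{dz}z-\int_{a=-\eta}W(z)e^{2\rho z}\beta(z)\frac{dz}z .$$
By (1), each integrand has expected Frobenius norm at most
$$A\exp(-\rho\eta+2\kappa\eta+3\delta^2\eta^2-\delta^2\omega^2)\le A\exp(-\rho\eta/4-\delta^2\omega^2).$$
Integrating over $\omega$ completes the proof. ∎

## B Analysis of the Kernel PCA Algorithm

### B.1 The Coarse Subroutine

**Lemma B.1.** *Let $Y$ be a $\Lambda$-pool labeled with $b=\infty$, and run COARSE on $Q$. With probability at least $1-m^{-2}$, every unit $u$ orthogonal to the output has $\|Y_Qu\|^2\le21\log m$.*

*Proof.* Let $\zeta_1,\dots,\zeta_T$ be the roots of $\zeta^T=-1$, and let $z_j=(\zeta_j-1)/2$. Then $|z_j|\le1$ and $\mathrm{Re}(1/z_j)=-1$. Lagrange interpolation gives weights $\mu_j$, with $|\mu_j|=1/(T|z_j|)$, such that $f(0)=\sum_j\mu_jf(z_j)$ whenever $\deg f<T$. The identity $\sum_j|1-\zeta_j|^{-2}=T^2/4$ gives
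$$\textstyle\sum_j|\mu_j|\le\sum_j|\mu_j|/|z_j|=T .$$
Define
$$F_M=W_M(0)-\sum_j\mu_jW_M(z_j)=\sum_{t\ge T}\varphi_tK_t^M .$$
The numbers $\varphi_t=-\sum_j\mu_jz_j^t$ are real, and $|\varphi_t|\le T$.

**Closeness.** We have $L_G+L_G^\top\succeq Y_QY_Q^\top-I$. Lemma 4.4 gives $\|F_G-Y_Q^\top Y_Q\|\le2T$.

**Frobenius norm.** Let $G_0$ be $G$ with its top $k$ eigenvalues set to zero. Then $\|G_0\|\le1$, $\|G-G_0\|_F\le\Lambda\sqrt k$ and $L_{G_0}+L_{G_0}^\top\succeq-I$. Apply Lemma 4.4 to both resolvents in the identity $R_G-R_{G_0}=zR_GL_{G-G_0}R_{G_0}$. This gives
$$\|F_G-F_{G_0}\|_F\le\sum_j|\mu_j|\cdot\Lambda\cdot\frac{4\Lambda\sqrt k}{|z_j|}=4T\Lambda^2\sqrt k .$$

Next use Lemma 4.5, with $\delta=1$ for $G_0$ and $\delta^2=\Lambda$ for $G$. Cauchy's formula on $|z|=2$ gives
$$\mathbb E\|K_t^{G_0}\|_F\le e^8\Lambda\sqrt m\,2^{-t},\qquad\mathbb E\|K_t^G\|_F\le e^{8\Lambda}\Lambda\sqrt m\,2^{-t}.$$
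Let $F$ be the part of $F_G$ with $t\le T+12\Lambda$. Both $\|F_{G_0}\|_F$ and $\|F_G-F\|_F$ have mean at most $m^{-3}$. So both are at most $1$, except with probability $2m^{-3}$.

On this event $\|F\|_F\lesssim T\Lambda^2\sqrt k$. The columns of $FS$ lie in the span of the output, so Lemma 3.5 gives $\|u^\top F\|\lesssim1$. Hence $\|Y_Qu\|^2\le2T+O(1)\le21\log m$. ∎

### B.2 Screening the Kernel Matrix

In this subsection and the next, the rows fed to FINE form a fixed $\Lambda$-pool and have independent uniform times in $I_w$.

**Lemma B.2.** *With probability at least $0.99$, at most $2k\Lambda^2$ rows are flagged, and FINE stores $mk\,w^{O(1)}$ numbers. On the same event, restricted to the unflagged rows outside $\mathcal C$, we have $\|E\|\lesssim q^{3/2}$, and the rows of $M=G^\circ-E$ have norm at most $9$.*

*Proof.* By Lemma 3.2, with probability $0.999$, all estimates of $\|Y_{\mathcal C}y_i\|^2$ are within a factor $2$, and $|\widehat G_{ij}-G_{ij}|\le\epsilon/\sqrt\Lambda$ for all $i,j$.

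**Space.** Call row $i$ *suspicious* if $\|Yy_i\|^2>1$. Every flagged row is suspicious. Let $V$ hold the top $k$ right singular vectors of $Y$. Then
$$\textstyle\|Yy_i\|^2\le\Lambda\|V^\top y_i\|^2+\frac12,\qquad\sum_i\|V^\top y_i\|^2\le k\Lambda .$$
So at most $2k\Lambda^2$ rows are suspicious. Also, at most $\|Y\|_F^2/\epsilon^2\le m\Lambda q$ rows have norm at least $\epsilon$, and FINE keeps $k\,w^{O(1)}$ numbers for each of them.

**Row sums.** Let
$$\textstyle d_i=\sum_{j\ne i}G_{ij}^2,\qquad d_i'=\sum_{j\ne i}\min\{G_{ij}^2,9\epsilon^2\}.$$
Apply Lemma 3.3 in dimension one to each sum. Except with probability $2e^{-q}$,
$$\|Y_{\mathcal C}y_i\|^2\ge\max\{d_i/6-q,\ d_i'/6-9\}.$$
Take a union bound over the suspicious rows. An unflagged row outside $\mathcal C$ has $\|Y_{\mathcal C}y_i\|^2\le4$, and therefore $d_i\le6(q+4)$ and $d_i'\le78$. Rows that are not suspicious satisfy these bounds trivially.

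If $E_{ij}\ne0$, then $|G_{ij}|\ge\epsilon$ and $|E_{ij}|\le2G_{ij}^2/\epsilon$. So the absolute row sums of the symmetric matrix $E$ are at most $2d_i/\epsilon\lesssim q^{3/2}$, which bounds $\|E\|$.

If $i\ne j$ and $E_{ij}=0$, then $|G_{ij}|\le3\epsilon$. Each row of $E$ has at most $\Lambda/\epsilon^2$ nonzero entries. Thus
$$\textstyle\sum_jM_{ij}^2\le d_i'+(\Lambda/\epsilon^2)(\epsilon^2/\Lambda)\le79 .\qquad∎$$

### B.3 The Fine Subroutine

**Lemma B.3.** *Condition on $\mathcal C$ and the two sketches, and suppose that the conclusion of Lemma B.2 holds. Let $Y$ be the pool of unflagged rows outside $\mathcal C$. With probability at least $0.99$, every unit $u$ orthogonal to the output of FINE has $\|Y_Qu\|^2\lesssim\rho$.*

*Proof.* The conditioning fixes $Y$, $E$ and $M$, and leaves the labels independent and uniform. Take $\delta=9$. For large $C_3$,
$$M\succeq-\kappa I,\qquad\|M\|\le\Lambda+\kappa,\qquad\lambda_{k+1}(M)\le\kappa .$$
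For large $C_4$, Lemma A.1 applies. Let $F=\mathcal F[W_M]$. Since $L_M^b=0$, the columns of $FS$ lie in the span of the output.

**Closeness.** Let $V$ hold the top $k$ right singular vectors of $Y$. By Corollary 3.4, with probability $0.999$, every block $B$ has $\|Y_B\|^2\lesssim\Lambda/b+\log(2kb)\lesssim q$. Call this event $\mathcal E$.

The matrix $L_M+L_M^\top$ is the restriction of $G-E$ to $Q$ with its diagonal blocks removed. So on $\mathcal E$,
$$L_M+L_M^\top\succeq Y_QY_Q^\top-(2\|E\|+Cq)I\succeq Y_QY_Q^\top-\kappa I .$$
We apply Lemma A.1(a) to $1_{\mathcal E}W_M(z)V$. Lemma 4.4 gives the first hypothesis. Lemma 4.5 gives the second, because $\gamma(z)\le\kappa/\rho\le1$ on the line and $e\Lambda\sqrt k\le e^q$. By Markov's inequality, with probability $0.998$,
$$\|(Y_Q^\top Y_Q-F)V\|\lesssim\rho .\tag{2}$$

**Low rank.** Let $M_0$ be $M$ with its eigenvalues above $\kappa$ set to zero. Then $\|M_0\|\le\kappa$. Since $M_0^2\preceq M^2$, the rows of $M_0$ have norm at most $\delta$. Lemmas 4.5 and A.1(b) give
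$$\mathbb E\|\mathcal F[W_{M_0}]\|_F\lesssim\Lambda\sqrt m\,e^{-\rho^2/(24\delta^2)}\le1/m .$$

The matrix $M-M_0$ has rank at most $k$, so $L_{M-M_0}$ has rank at most $kb$. Moreover,
$$\textstyle L_M^t-L_{M_0}^t=\sum_{j<t}L_M^j\,L_{M-M_0}\,L_{M_0}^{t-1-j}.$$
For $t<b$, the ranges of these differences lie in one subspace of dimension at most $kb^2$. Hence $F-\mathcal F[W_{M_0}]$ has rank at most $kb^2$. Lemma 3.5 now gives $\|u^\top F\|\lesssim1$ with probability $0.999$.

**Conclusion.** Splitting $u$ along $V$, we get
$$\begin{aligned}\|Y_Qu\|^2&=u^\top Y_Q^\top Y_QVV^\top u+\langle Y_Qu,\,Y_Q(I-VV^\top)u\rangle\\&\le C\rho+\|Y_Qu\|,\end{aligned}$$
where the second step uses (2), the bound on $u^\top F$, and $\sigma_{k+1}(Y)\le1$. ∎

### B.4 Upper Bound for the Stored Rows

For the rest of Appendix B, assume the hypotheses of Theorem 5.1. Note that $|I_{r+1}|\le126|I_r|$.

**Lemma B.4.** *With probability at least $0.99$, Algorithm 1 stores at most $Ckw^2$ rows outside its subroutines.*

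*Proof.* The argument is of the type used in Clarkson's sampling lemma [Cla95]. The windows $I_0$ and $I_1$ contain at most one row in expectation. For $1\le r<w$, let $N_r$ count the rows with time at least $t_r$ and distance more than $1$ from $Z_r$.

For the analysis only, grow a subspace during $I_{r-1}$. Start from $Z_{r-1}$, and add each arriving row whose distance from the current subspace exceeds $1$. Every added row is stored by the algorithm, so the subspace stays inside $Z_r$.

Suppose that $g\ge k$ rows are added. Their Gram determinant exceeds $1$. By interlacing, it is at most $4^{wk}4^{-(g-k)}$. Hence we always have $g\le k(w+1)$.

At every moment of $I_{r-1}$, at least $N_r$ unseen rows are at distance more than $1$ from the current subspace. Each unseen row arrives at rate at least $1$. Therefore
$$|I_{r-1}|\,\mathbb EN_r\le\mathbb Eg\le k(w+1).$$
The expected number of rows stored in $I_{r+1}$ is at most $2|I_{r+1}|\,\mathbb EN_r\lesssim kw$. Sum over $r$ and use Markov's inequality. ∎

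### B.5 Every Window Sees a Pool

**Lemma B.5.** *With probability at least $0.99$, the rows fed to FINE form a $\Lambda$-pool.*

*Proof.* Let $J_r=[t_r,3t_r)$ for $1\le r<w$, and let $J_w=I_w$. Let $Y_r$ consist of the vectors $P_rx$, over the rows $x$ with time in $J_r$ and $\mathrm{dist}(x,Z_{r-1})\le1$. Its rows have norm at most $1$, and $\sigma_{k+1}(Y_r)^2\le1/4$. It remains to bound $\|Y_r\|$.

Call window $r<w$ *successful* if $\sum_{x\text{ in }I_r}\langle x,u\rangle^2\le21\log m$ for all unit $u\perp Z_{r+1}$. Window $0$ is always successful.

Condition on the history before $t_{r-1}$. Consider the vectors $P_{r-1}x$ of norm at most $1$, over all unseen rows $x$. Apply Corollary 3.4 to them twice, for the samples given by $I_{r-1}$ and by $J_r$. The two sampling rates differ by a constant factor. So, except with probability $m^{-2}$, every unit $u\perp Z_r$ satisfies
$$\|Y_ru\|^2\lesssim\sum_{x\text{ in }I_{r-1}}\langle x,u\rangle^2+\log m .$$
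If window $r-1$ is successful and $C_1$ is large, it follows that $Y_r$ is a $\Lambda$-pool.

For $r<w$, now condition on the history before $t_r$ and on the set of rows in $J_r$. Their times are independent and uniform in $J_r$, whose first half is $I_r$. If $Y_r$ is a $\Lambda$-pool, then by Lemma B.1 window $r$ is successful except with probability $m^{-2}$.

By induction, the total failure probability is at most $2w/m^2\le0.01$. ∎

### B.6 The Early Rows

**Lemma B.6.** *Outside an event of probability at most $0.01$, whenever the conclusion of Lemma B.4 holds, every unit $u\perp Z_{w+1}$ satisfies*
$$\sum_{x\text{ fed before }I_w}\langle x,u\rangle^2\le\tfrac12\|Xu\|^2+O(\log(kw)).$$

*Proof.* Let $x'$ be the projection of the row $x$ onto the top $k$ eigenvectors of $X^\top X$, and let $X'$ have the rows $x'$. Then $\|X-X'\|\le1/2$.

At the start of each window $1\le r<w$, go through the unseen rows $x$ with $\mathrm{dist}(x,Z_{r-1})\le1$. For each of them, reveal whether it falls in $I_r$, and form
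$$A=\tfrac49\,1[x\text{ falls in }I_r]\,(P_rx')(P_rx')^\top .$$
Since $\|P_rx'\|\le3/2$, we have $0\preceq A\preceq I$. The indicator has conditional mean $p_r=|I_r|/(1-t_r)$, and $\sum_rp_r\le1/63$.

End the sequence at the start of a window if more than $Ckw^2$ rows have been stored. All ranges then lie in the sum of the top eigenspace and the last $Z_r$ used. This space has dimension at most $k\,w^{O(1)}$.

For $u\perp Z_{w+1}$, we have $\langle P_rx',u\rangle=\langle x',u\rangle$. So Lemma 3.3 gives
$$\sum_{x\text{ fed before }I_w}\langle x',u\rangle^2\le\tfrac2{63}\|X'u\|^2+O(\log(kw)).$$
Replace $X'$ by $X$ on both sides, using $(a+b)^2\le2a^2+2b^2$. The coefficient becomes $8/63<1/2$. ∎

## C The Top Direction

*Proof of Theorem 5.3.* In this proof, $\delta\ge2$ is a large constant, $\kappa=1$, $q=\lceil\log\log m\rceil$, $\rho=C\sqrt{\log m}$ and $b=\lceil(C'\rho)^2\rceil$. The constants $C$ and then $C'$ are chosen large. We may assume $X\ne0$.

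**Algorithm.** Label all rows, and run the update rule with $Y=X$, $E=0$ and a large constant $\ell$. Let $Z$ be spanned by

- the columns of $S$, and the columns of $U_0,\dots,U_{b-1}$ after each block;
- the longest row;
- the row $x$ that maximizes an estimate of $\|X_{<x}x\|^2/\|x\|^2$, where $X_{<x}$ holds the rows before $x$.

A running sign sketch with $O(w)$ rows makes all these estimates correct within a factor $2$, with probability $0.99$. As in Theorem 5.2, an independent sketch finds a unit $u\in Z$ that maximizes $\|Xu\|$ up to a constant factor. All stored numbers are integers, and they occupy $m\,w^{O(1)}$ bits.

The algorithm is invariant under scaling, so rescale to $\lambda_1=C'\rho$. It suffices to show that the event
$$\mathcal A=\{\|Xu\|\le\|u\|\text{ for all }u\in Z\}$$
has probability at most $0.05$.

**Large rows.** If some row has norm above $1$, then $\mathcal A$ is impossible. Suppose next that all norms are at most $1$, and that row $i$ of $G^\circ$ has norm above $\delta$. With probability $0.99$, the time of $x_i$ is at least $0.01$. Given this, Lemma 3.3 shows that $\|X_{<x_i}x_i\|^2>4$ with probability $0.99$. Then the selected row violates $\mathcal A$.

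So we may assume that the rows of $X$ have norm at most $1$, and that the rows of $G^\circ$ have norm at most $\delta$.

**One block.** Let $W=W_{G^\circ}$. Let $\Sigma_j=X_{B_j}^\top X_{B_j}$ for the $j$-th block $B_j$. Then
$$I+zW(z)=(I+z\Sigma_b)\cdots(I+z\Sigma_1).$$
Let $X_{\ge j}$ hold the rows unseen before block $j$. Each joins the block with probability $p\le1/b\le1/\lambda_1$. For a complex vector $h$ determined by the past, splitting into mean and fluctuation gives $\mathbb E\|\Sigma_jh\|^2\le(p^2\lambda_1+p)\|X_{\ge j}h\|^2$. Hence
$$\mathbb E\|h+z\Sigma_jh\|^2\le\|h\|^2+2p\,(\mathrm{Re}\,z+|z|^2)\,\|X_{\ge j}h\|^2.\tag{3}$$

**The filtered matrix is large.** Let $v$ be a unit top eigenvector. If $\mathrm{Re}(1/z)\le-1$, then $\mathrm{Re}\,z+|z|^2\le0$, and (3) gives $\mathbb E\|W(z)v\|\le2/|z|$. On the line $\mathrm{Re}\,z=-1/\rho$, Lemma 4.5 and $G^\circ\succeq-I$ give
$$\mathbb E\|W(z)v\|\le\lambda_1e^{1+\delta^2|z|^2}\le e^{q+\delta^2|z|^2}.$$
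By Lemma A.1(a), $\|\mathcal J[W]v\|\lesssim\rho$ with probability $0.99$. By Lemma 3.3, $v^\top W(0)v\ge\lambda_1/4-O(1)$ with probability $0.99$. For large $C'$, these imply $\|\mathcal F[W]\|\ge1$. By Lemma 3.2, $\|\mathcal F[W]S\|\ge1$ with total probability at least $0.97$.

**It is small on $\mathcal A$.** Apply the partial products to a column of $S$. The real and imaginary parts of each resulting vector $h$ lie in $Z$. Replace $h$ by zero the first time that $\|Xh\|>\|h\|$, which never happens on $\mathcal A$. Iterating (3) for this modified process gives, for $|z|\ge1$,
$$\mathbb E\big[1_{\mathcal A}\|W(z)S\|_F\big]\le2\sqrt{\ell m}\,e^{|\mathrm{Re}\,z|+|z|^2}.$$
Lemma A.1(b) gives $\mathbb E[1_{\mathcal A}\|\mathcal F[W]S\|_F]\le1/m$. Therefore $\Pr[\mathcal A]\le0.03+1/m$. ∎

## D The Lower Bound

The notation of this appendix is local to it. We write $D(\cdot\|\cdot)$ for relative entropy, and we use the variational inequality
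$$\mathbb E_Pf\le D(P\|P')+\log\mathbb E_{P'}e^f.\tag{4}$$
Let $\gamma_\tau$ be the law of independent $\mathcal N(0,1+\tau)$ entries, in any shape. Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^b$, and let $\beta=b/m$. We assume $16\le b\le m/4$.

### D.1 Information in One Block

**Lemma D.1.** *Let $v\sim\gamma_\tau$ in $\mathbb R^m$, $\zeta\sim\sigma$ and $G\sim\gamma_0$ in $\mathbb R^{b\times m}$ be independent. Let*
$$X=\zeta v^\top+(I-\zeta\zeta^\top)G .$$
*Let $M$ take finitely many values and be independent of $(\zeta,X)$ given $v$. Let $U=(M,f(M,X))$ take finitely many values and have entropy at most $S$, where $1\le S\le b^2/64$. If $\tau\le c\sqrt\beta$, then*
$$I(v;U)\lesssim\beta^{-1}\big(I(v;M)+\sqrt S\big).$$

*Proof.* We draw several vectors from the same row space, a device familiar from estimates for $k$-plane transforms [Dru84]. Let $t=\lceil\sqrt S\rceil\le b/4$, and let
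$$K=I(\zeta;U\mid X)=I(\zeta;M\mid X)\le I(v;M).$$
Given $(X,U)$, draw $t$ independent copies of $\zeta$ from its conditional law, and let $Z$ have them as columns. Put
$$\Gamma=Z^\top Z,\qquad V=Z^\top X,\qquad Y=\Gamma^{-1/2}V,\qquad B=\frac{YY^\top}{1+\tau}-mI .$$
Almost surely $\Gamma$ is invertible, and its trace is $t$. Each row of $V$, jointly with $U$, has the law of $(v,U)$. Define
$$\Delta=\mathbb E\,D(P_{Z,Y|U}\,\|\,\sigma^t\otimes\gamma_\tau),\qquad\varphi=-\log\det\Gamma,$$
$$J=\frac{\mathbb E\|V\|_F^2-\mathbb E\|Y\|_F^2}{2(1+\tau)}=\tfrac12\,\mathbb E\,\mathrm{tr}\big((\Gamma-I)B\big).$$

**Step 1.** Relative to $\sigma\otimes\gamma_0$, the pair $(\zeta,X)$ has density $h(X^\top\zeta)$, where $h=d\gamma_\tau/d\gamma_0$ on $\mathbb R^m$. Hence
$$D(P_X\|\gamma_0)+\mathbb E\,D(P_{\zeta|X}\|\sigma)=\mathbb E\log h(v).$$
The chain rule then gives
$$\begin{aligned}\mathbb E\,D(P_{Z,X|U}\|\sigma^t\otimes\gamma_0)&=I(X;U)+D(P_X\|\gamma_0)+tK+t\,\mathbb E\,D(P_{\zeta|X}\|\sigma)\\&\le S+tK+t\,\mathbb E\log h(v).\end{aligned}$$
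Under $\sigma^t\otimes\gamma_0$, the matrix $Y$ is standard Gaussian and independent of $Z$. Apply data processing, and change the reference law of $Y$ to $\gamma_\tau$. Since $\log h(y)$ is a constant plus $\tau\|y\|^2/(2(1+\tau))$, we get
$$\Delta\le S+tK+\tau J<\infty.\tag{5}$$

**Step 2.** We have
$$t\,I(v;U)\le\mathbb E\,D(P_{V|U}\|\gamma_\tau)\le\mathbb E\,D(P_{V|Z,U}\|\gamma_\tau)\le\Delta+\tfrac m2\,\mathbb E\varphi+J,\tag{6}$$
where the first step holds because $\gamma_\tau$ is a product over the rows, the second is convexity, and the third is the change of variables $V=\Gamma^{1/2}Y$.

**Step 3.** Under $\sigma^t$, Gram–Schmidt writes $\det\Gamma$ as a product of independent variables $B_i\sim\mathrm{Beta}(\frac{b-i}2,\frac i2)$, for $1\le i<t$. Let $\psi$ be the digamma function. The formula for Beta moments gives
$$\log\mathbb EB_i^{-b/4}\le\tfrac i2\big(\psi(b/2)-\psi(b/8)\big)\le i .$$
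So (4), applied to $b\varphi/4$, yields
$$b\,\mathbb E\varphi\le4(\Delta+t^2).\tag{7}$$

**Step 4.** Write $\Gamma-I=E_1+E_2$, where $E_2=(\Gamma-2I)_+$, so that $\|E_1\|\le1$. For $x>0$,
$$\min\{x-1,1\}^2+(x-2)_+\le4(x-1-\log x).$$
Therefore $\|E_1\|_F^2+\mathrm{tr}\,E_2\le4\varphi$.

For symmetric $H$ with $\|H\|\le1/2$, and $Y\sim\gamma_\tau$,
$$\log\mathbb Ee^{\mathrm{tr}(HB)/2}=-\tfrac m2\big(\log\det(I-H)+\mathrm{tr}\,H\big)\le\tfrac m2\|H\|_F^2 .$$
Use (4) given $(Z,U)$, with $H=\sqrt\beta E_1$. This gives
$$\tfrac12\,\mathbb E\,\mathrm{tr}(E_1B)\le(\Delta+2b\,\mathbb E\varphi)/\sqrt\beta .$$

For $E_2$, write $X=(I+(\sqrt{1+\tau}-1)\zeta\zeta^\top)G'$ with $G'\sim\gamma_0$. Since $\|Y\|\le\|X\|$, we have $B\preceq(\|G'\|^2-m)I$. The tail bound $\Pr[\|G'\|>\sqrt m+\sqrt b+x]\le e^{-x^2/2}$ implies
$$\mathbb E\big(\|G'\|^2-m-6\sqrt{mb}\big)_+\lesssim\sqrt m\,e^{-b/2}\le\beta^{-1/2}.$$
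As $\mathrm{tr}\,E_2\le\min\{4\varphi,t\}$, we obtain $\mathbb E\,\mathrm{tr}(E_2B)\lesssim(b\,\mathbb E\varphi+t)/\sqrt\beta$. Together with (7),
$$J\lesssim(\Delta+t^2)/\sqrt\beta.\tag{8}$$

For small $c$, (5) and (8) give $\Delta\lesssim S+tK$. Substituting into (6), and using (7) and (8), gives $t\,I(v;U)\lesssim(S+tK)/\beta$. ∎

### D.2 Passing Information to the Spike

**Lemma D.2.** *Let $v=\sqrt\tau\,\xi+g$, where $\xi,g\sim\gamma_0$ are independent. Suppose that $M$ is independent of $v$ given $\xi$, and that $M'$ is independent of $\xi$ given $(v,M)$. Let $U=(M,M')$ take finitely many values. Then*
$$I(v;M)\le2\tau I(\xi;M),\qquad I(\xi;U)\le2I(\xi;M)+2\tau I(v;U).$$

*Proof.* The squared correlation of $\xi$ and $v$ is at most $\tau$. Nelson's hypercontractive inequality [Nel73] gives $\mathbb E[f_1(\xi)f_2(v)]\le\|f_1\|_p\|f_2\|_{p'}$ whenever $p,p'>1$ and $(p-1)(p'-1)\ge\tau$.

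Given a finite variable $A$, let $f_1^p$ and $f_2^{p'}$ be the conditional densities of $\xi$ and $v$ relative to their marginals. Then (4) gives the entropy form [CC09]
$$I(\xi;A)/p+I(v;A)/p'\le I(\xi,v;A).$$
For the first claim, take $A=M$ and $(p,p')=(1+\tau,2)$, and use $I(\xi,v;M)=I(\xi;M)$. For the second, take $A=U$ and $(p,p')=(2,1+\tau)$, and use
$$I(\xi,v;U)=I(\xi;M)+I(v;M'\mid M)\le I(\xi;M)+I(v;U).\qquad∎$$

### D.3 Proof of Theorem 5.4

**The instance.** Let $\theta=c_0\sqrt L$, $N=\lceil C_0\theta^2\rceil$, $b=\lfloor m/N\rfloor$ and $n=Nb\in[m/2,m]$. We choose $C_0$ large and then $c_0$ small. Since $L\le2\log m$, the integer $b$ is large. Let
$$X=\sqrt{\theta/m}\;z\xi^\top+G,$$
where $z\in\mathbb R^n$, $\xi\in\mathbb R^m$ and $G\in\mathbb R^{n\times m}$ are independent and standard Gaussian. The algorithm receives $mX$ rounded to integers. Fix its coins.

Cut the rows into $N$ consecutive blocks $X_j=\sqrt{\tau_j}\,\zeta_j\xi^\top+G_j$, where $\zeta_j\sim\sigma$. With probability $0.99$, all $\tau_j$ lie in $[\theta\beta/2,2\theta\beta]$. Condition on such values. Then $\tau_j^2/\beta\le4/C_0$ and $m/4\le\|z\|^2\le2m$.

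**Information.** Let $U_j$ list the memory states after the first $j$ blocks. Its entropy is at most $S=Ns$, and $S\le b^2/64$ for large $L$. Let $v_j=X_j^\top\zeta_j$ and $a_j=I(\xi;U_j)$.

Given $v_j$, the pair $(\zeta_j,X_j)$ is independent of $\xi$ and of the earlier blocks. So Lemmas D.1 and D.2 apply with $M=U_{j-1}$, and
$$a_j\le2a_{j-1}+\frac{C\tau_j}\beta\big(2\tau_ja_{j-1}+\sqrt S\big)\le3a_{j-1}+2C\theta\sqrt S .$$
Since $a_0=0$ and $\sqrt s=me^{-L/2}$, we get $a_N\le me^{-L/4}$ for small $c_0$ and large $L$.

**Error.** The output $\Pi$ is a function of $U_N$. Applying (4) to $\|\Pi\xi\|^2/4$ gives
$$\mathbb E\|\Pi\xi\|^2\le4me^{-L/4}+2\log2\cdot\mathbb E\,\mathrm{rank}\,\Pi\le m/50.\tag{9}$$
So with probability at least $0.9$, we have $\|\Pi\xi\|^2\le m/4$, $\|\xi\|^2\ge m/2$ and $\|G\|\le3\sqrt m$. On this event,
$$\sigma_2(X)\le3\sqrt m,\qquad\|X(I-\Pi)\|\ge\tfrac14\sqrt{\theta m}-3\sqrt m .$$
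Rounding changes $X$ by at most $1$ in operator norm. This proves the first inequality of the theorem.

If $\Pi=uu^\top$, the first bound in (9) is at most $6me^{-L/4}$. So $\langle u,\xi\rangle^2\le m/\theta$ with probability $0.99$. Then $\|Xu\|\le5\sqrt m$, while $\|X\|^2\ge c\theta m$. This proves the second inequality.

The entries are polynomially bounded on these events. The rows are exchangeable, so the stream is a random multiset presented in uniformly random order. By averaging, some fixed multiset has the stated properties with probability at least $1/2$. ∎
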